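# The Price of Not Knowing the Causal Model in Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a causal bandit learner loses by not knowing the causal model. On each model, we compare it with the best learner that is given the graph and every mechanism except that of the reward. For $n$ variables, $T$ rounds, one reward parent and single-node interventions, we prove that the optimal worst-case ratio of the two regrets is $\widetilde\Theta(\min\{\sqrt T,\,1+(n^3/T)^{1/4}\})$. The ratio is polylogarithmic at every horizon if the learner knows an undirected skeleton of bounded treewidth and may intervene on a large enough constant number of variables. The optimal regret on each such model is then $\widetilde\Theta(\sqrt{mT})$ for an explicit covering number $m$, even with several reward parents and confounded covariates. Among minor-closed graph classes, bounded treewidth is necessary. Our upper bounds assume neither faithfulness nor a minimum effect size.

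## 1 Introduction

When the arms of a bandit are unrelated, regret grows polynomially with their number. Causal bandits (Lattimore et al., 2016) offer a way around this. The arms are interventions on $n$ causally related variables, all of which are observed, so one experiment can be informative about many others.

Early algorithms were given the causal graph, and often the interventional distributions too. Lu, Meisami and Tewari (2021) asked on which graphs the benefit survives without this knowledge. Given the essential graph and the observational distribution, they obtained regret polylogarithmic in $n$ on bounded-degree trees and certain other graphs. Their result requires causal effects to exceed known thresholds. Without thresholds, the worst-case regret is polynomial in $n$, even when the graph over the covariates is known (Shahverdikondori et al., 2026).

The models behind this worst case remain hard when everything except the reward mechanism is revealed. They therefore do not measure the cost of ignorance. To measure it, let $R_T^*(M)$ be the minimax regret of a learner that knows the entire causal model $M$ of the covariates but must still learn the reward. We seek one algorithm whose regret is close to $R_T^*(M)$ for every $M$. We call the best achievable ratio the *price of ignorance*.

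**Contributions.** Suppose the reward has at most $k$ parents and an intervention sets at most $s\ge k$ variables.

1. For $k=1$ and every fixed $s$, we determine the price of ignorance over all causal models, at every horizon. It is
$$\widetilde\Theta\Big(\min\big\{\sqrt T,\ \sqrt n,\ 1+(n^{s+2}/T)^{1/4}\big\}\Big).$$
For general $k$, an algorithm that knows nothing about the graph has regret $\widetilde O(R_T^*(M)+n^{k+s})$ on every model.

2. On unconfounded forests with single-node interventions, knowing the undirected skeleton makes the price polylogarithmic at every horizon. The same holds for treewidth $w$, for any $k$ and with latent confounders, once $s\ge4k^2(w+1)$. In both cases we show that $R_T^*(M)=\widetilde\Theta(\min\{T,\sqrt{m(M)T}\})$, where $m(M)$ is given by a linear program.

3. We show that the intervention size must grow linearly with the treewidth. For minor-closed classes of skeletons, a polylogarithmic price with bounded interventions is possible exactly when the treewidth is bounded.

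Our algorithms never orient an edge, and they need not identify the parents of the reward.

## 2 Related work

Konobeev et al. (2023) remove the need for the essential graph in Lu et al. (2021) and allow several parents. Elahi et al. (2024) allow confounders. Both works pay for a discovery phase whose cost depends on minimum effect sizes. Other work restricts the mechanisms to be additive or (generalized) linear (Malek et al., 2023; Feng et al., 2023; Yan and Tajer, 2024).

The closest result without such restrictions is due to Shahverdikondori et al. (2026). For fixed alphabet size and fixed $k\le s$, they show that the regret in the worst case over models is $\widetilde\Theta(\sqrt{n^kT})$. Our guarantees hold model by model, and can be as small as $\widetilde O(\sqrt T)$. They are not comparable with threshold-based bounds, since a threshold on the reward excludes some of the reward functions over which $R_T^*(M)$ is a maximum.

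Lu et al. (2020) and Bilodeau et al. (2022) assume that the distribution of a mediating variable under each action is known, at least approximately. Liu et al. (2024) prove that, for general action sets, this knowledge is needed to improve on non-causal rates. We avoid their lower bound because the parents of the reward can be set directly. Abouei et al. (2026) study best arm identification when these distributions are unknown.

We build on several known ideas.

- Central node interventions come from Greenewald et al. (2019) and Lu et al. (2021).
- Our covering number is modeled on the complexity measures of Lattimore et al. (2016) and on coverability (Xie et al., 2023).
- We use least-squares confidence sets (Russo and Van Roy, 2013), a form of regret balancing (Cutkosky et al., 2021), and a ratio rule in the style of information-directed sampling (Russo and Van Roy, 2014).
- Lemma 5 adapts the lower-bound technique for the decision-estimation coefficient (Foster et al., 2021, 2023).

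## 3 Preliminaries

### 3.1 Causal Models

A causal model $M$ has covariates $X_1,\dots,X_n$ with values in $[K]=\{0,\dots,K-1\}$, where $K\ge2$. Each $X_i$ is a function of its parents in a directed acyclic graph (DAG) and of some exogenous variables. The exogenous variables are unobserved and mutually independent. One that is read by several covariates is a *confounder*.

The *skeleton* of $M$ joins two nodes if one is a parent of the other or if they share a confounder. We say that $M$ is *on* an undirected graph $G$ if its skeleton is a subgraph of $G$.

**Definition 1 (Branch and Central Node).** A branch at a node $j$ of a tree $G$ is a component of $G-j$. Given a distribution on the nodes, a node is central if each of its branches has mass at most $1/2$. A central node always exists.

### 3.2 Causal Bandit Problems

Fix $1\le k\le s\le n$. The action set $\mathcal A$ consists of the hard interventions on at most $s$ variables, called the *targets*, and includes $\mathrm{do}()$. Let $\mathcal A_k$ be the set of actions with at most $k$ targets. We write $P_a$ and $\mathbb E_a$ for probability and expectation under action $a$.

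Let $\mathcal H$ be the set of functions $[K]^n\to[0,1]$ that depend on at most $k$ coordinates. In round $t$ the learner chooses $a_t$. It observes $X^{(t)}\sim P_{a_t}$ and the reward $Y_t=h^*(X^{(t)})+\xi_t$, where $h^*\in\mathcal H$ is unknown and $\xi_t$ is independent standard Gaussian noise.

Put $\mu_h(a)=\mathbb E_a h(X)$. Since $s\ge k$, we have $\max_a\mu_h(a)=\max h$ for $h\in\mathcal H$. The regret is
$$R_T=\sum_{t=1}^T\big(\max h^*-\mu_{h^*}(a_t)\big).$$
The learner knows $n,K,k,s$ and $T$, with $n,T\ge2$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(nT)$ and factors that depend only on $K,k,s$.

**Definition 2 (Price of Ignorance).** For a model $M$ and a class of models $\mathcal M$, let
$$R_T^*(M)=\inf_\pi\sup_{h^*\in\mathcal H}\mathbb E^{\pi}_{M,h^*}R_T,\qquad \mathrm{Price}_T(\mathcal M)=\inf_\pi\sup_{M\in\mathcal M}\sup_{h^*\in\mathcal H}\frac{\mathbb E^\pi_{M,h^*}R_T}{R_T^*(M)},$$
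where $\pi$ ranges over policies. The policy in the first infimum may depend on $M$, so the price is at least $1$.

**Definition 3 (Covering Number).** A *pattern* is a pair $c=(S,x)$ with $|S|=k$ and $x\in[K]^S$. Its support is $S$ and its event is $E_c=\{X_S=x\}$. Define
$$m(M)=\min_{p}\max_{c}\ \frac1{\sum_a p(a)P_a(E_c)},$$
where $p$ ranges over distributions on $\mathcal A$. We write $p^*$ for a minimizer.

Always $K^k\le m\le\binom nkK^k$. When $k=1$, we have $m\le1/\alpha$ if every value of every variable has observational probability at least $\alpha$. Rare values need not make $m$ large. For example, if all variables copy a constant root, then $m=K$.

## 4 Separator Elimination for trees and forests

We begin with one reward parent and single-node interventions, as in Lu et al. (2021). Degrees, edge directions and effect sizes are arbitrary.

**Theorem 1 (Forests).** Let $k=s=1$ and let $G$ be a known forest. For every model $M$ on $G$ without confounders and every $h^*$, Algorithm 1 satisfies
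$$\mathbb E R_T=O\big(K\sqrt{m(M)\,T}\,\log^{5/2}(nKT)\big).$$

Theorem 4 below shows that the rate $\sqrt{m(M)T}$ cannot be improved for any model with $T\ge m(M)$, even if the model is known.

### 4.1 Description of Separator Elimination

**Survivors.** Let $H$ be the set of hypotheses $h=(S,f)$ with $|S|=k$ and $f:[K]^S\to\{0,\frac1T,\dots,1\}$. We call $S$ the support of $h$ and view $h$ as the function $x\mapsto f(x_S)$. Put
$$\beta=\ln(8|\mathcal A||H|^2T),\qquad B=43\beta,\qquad \mathcal L_t(h)=\sum_{\tau\le t}\big(h(X^{(\tau)})-Y_\tau\big)^2 .$$
A hypothesis is removed permanently after round $t$ if $\mathcal L_t(h)>\min_{h'\in H}\mathcal L_t(h')+5\beta$. Let $V_t$ be the set of survivors at the start of round $t$. If it ever becomes empty, the learner plays arbitrarily.

**Stages.** Time is divided into stages, which narrow down the optimal value. At the first round $t$ of a stage, set
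$$u=\max_{h\in V_t}\max h,\qquad \gamma=u-\min_{h\in V_t}\max h,\qquad U=u-\gamma/16 .$$
The stage lasts as long as some survivor has $\max h\ge U$ and some survivor has $\max h\le u-\gamma/2$. A pattern $(S,x)$ is *alive* if some survivor $(S,f)$ has $f(x)\ge U$.

**Design rules.** A design rule maps each nonempty set $\mathcal C$ of patterns to nonnegative weights $\omega(a)$ with $\sum_a\omega(a)\le1$.

> **Algorithm 1: Separator Elimination.** In each stage, set $\widehat\Gamma=1$ and repeat the following *phase*. Stop as soon as the stage ends.
>
> 1. Let $\mathcal C$ be the set of alive patterns, and compute $\omega$ from the design rule.
> 2. For each $a$ with $\widehat\Gamma\omega(a)\ge1$, play a *block*: repeat $a$ until the $N\ge1$ rounds of the block satisfy $\sum_t(U-Y_t)\ge3\sqrt{B\,\widehat\Gamma\,\omega(a)N}$.
> 3. If more than three quarters of $\mathcal C$ is still alive, double $\widehat\Gamma$.

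**The rule for forests.** Add edges to make $G$ a tree. Remove a central node for the uniform distribution, and recurse on the branches. The *cell* $C_j$ of node $j$ is the subtree in which $j$ was chosen. Each node lies in at most $L=1+\lfloor\log_2n\rfloor$ cells.

Given $\mathcal C$, let $q(j)$ be the fraction of its patterns located in $C_j$. Let $o$ be a central node for the location of a uniformly random pattern in $\mathcal C$. Set
$$\omega\big(\mathrm{do}(X_j=y)\big)=\frac{q(j)}{2KL}+\frac{\mathbf 1\{j=o\}}{2K}.$$

A learner that knows $M$ may know an action that makes many patterns likely. That action influences each pattern through the central node of a cell containing both the target and the pattern. Intervening on central nodes therefore reproduces its effect without our having to find it.

### 4.2 Extension to bounded treewidth

**Theorem 2 (Bounded Treewidth).** Let $G$ be a known graph of treewidth at most $w$, and let $s\ge b:=4k^2(w+1)$. For every model $M$ on $G$, with or without confounders, and every $h^*$, Algorithm 1 with the rule below satisfies
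$$\mathbb ER_T=\widetilde O\big(\sqrt{m(M)\,T}\big).$$

The graph $G$ has a rooted tree decomposition with bags of size at most $3(w+1)$ and with $L=O(\log n)$ levels (Bodlaender, 1989; Bodlaender and Hagerup, 1998). For a node $\nu$ of this decomposition, let the cell $C_\nu$ consist of the vertices whose highest bag lies in the subtree of $\nu$.

A tuple $\boldsymbol\nu=(\nu_1,\dots,\nu_k)$ *contains* a pattern with support $i_1<\dots<i_k$ if $i_j\in C_{\nu_j}$ for all $j$. Let $q(\boldsymbol\nu)$ be the fraction of $\mathcal C$ that it contains. Then $\sum_{\boldsymbol\nu}q(\boldsymbol\nu)\le L^k$.

Choose a set $Z$ of at most $(2k^2-1)(w+1)$ vertices such that each component of $G-Z$ meets the supports of at most a $1/(2k)$ fraction of $\mathcal C$. Section A.4 constructs such a set. The set $Z_{\boldsymbol\nu}=Z\cup\bigcup_j\mathrm{bag}(\nu_j)$ has size at most $(2k^2+3k-1)(w+1)\le b$. Each tuple $\boldsymbol\nu$ adds weight $q(\boldsymbol\nu)/(L^kK^b)$ to every action $\mathrm{do}(X_{Z_{\boldsymbol\nu}}=y)$.

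## 5 Extension to arbitrary unknown graphs

We now give the learner no information about the graph, and compete with $R_T^*(M)$ directly.

**Theorem 3 (All Causal Models).** For every model $M$ and every $h^*$, Algorithm 2 has the following guarantees.

(a) With $\theta=|\mathcal A|^{-1/2}$, it satisfies $\mathbb ER_T=\widetilde O\big(R_T^*(M)+n^{k+s}\big)$.

(b) If $k=1$, then for every $\theta\in(0,1]$ it satisfies $\mathbb ER_T=\widetilde O\big((1+\theta n^{s/2})R_T^*(M)+n/\theta\big)$.

For single-node interventions, part (b) with $\theta=n^{-1/2}$ gives $\widetilde O(R_T^*(M)+n^{3/2})$.

The algorithm uses the survivors and stages of Section 4.1. Put $\lambda=(1+\theta^2|\mathcal A|)^{-1/2}$. Put $\sigma=3\theta$ if $k=1$, and $\sigma=1$ otherwise. In round $t$ of a stage, let
$$W_t=\{h\in V_t:\max h\ge U\}.$$
Let $\bar h_t(x)$ and $v_t(x)$ be the mean and variance of $h(x)$ for $h$ uniform on $W_t$, and let $\ell_t=u-\bar h_t$. Write $N_a$ for the number of earlier plays of $a$, and $\widehat{\mathbb E}_a$ for the average over the covariates observed in those plays. Define
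$$\underline\ell_t(a)=\tfrac12\Big(\widehat{\mathbb E}_a\ell_t-\frac{\sigma\beta}{N_a}\Big),\qquad \overline v_t(a)=2\,\widehat{\mathbb E}_av_t+\frac{2\theta^2\beta}{N_a}.$$

> **Algorithm 2: Optimistic Ratio Sampling.** Input: $\theta\in(0,1]$.
>
> 1. If all survivors have the same support $S$, run UCB on the actions $\mathrm{do}(X_S=x)$ for all remaining rounds.
> 2. If two survivors differ by more than $\theta$ in sup norm, play a *sweep* (each action of $\mathcal A_k$ once) and return to step 1.
> 3. Play each action of $\mathcal A$ once. Then proceed in stages, choosing
> $$a_t\in\arg\min_{a\in\mathcal A}\ \frac{\underline\ell_t(a)-\gamma/16}{\lambda\overline v_t(a)+1/(\lambda T)}.$$

Both $\ell_t$ and $v_t$ are nonnegative functions of the covariates, and the rule needs their means only up to constant factors. The estimation errors therefore scale as $1/N_a$ instead of $1/\sqrt{N_a}$. This removes the usual $\sqrt{|\mathcal A|T}$ cost of learning the interventional distributions.

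## 6 Lower bounds

**Theorem 4 (Known Model).** Every model satisfies $R_T^*(M)\ge\frac18\min\{T,\sqrt{m(M)T}\}$. In particular, $R_T^*(M)\ge\sqrt T/8$.

Hence the price of ignorance is $\widetilde O(1)$ in the settings of Theorems 1 and 2.

**Theorem 5 (General Models).** Let $k=1$ and $n\ge16s+3$. For every $T$ there is a family of models without confounders, all with the same DAG, such that each has $R_T^*(M)=\widetilde O(\sqrt T)$. Yet every policy has expected regret
$$\Omega\Big(\min\big\{T,\ \sqrt{nT},\ (n^{s+2}T)^{1/4}\big\}\Big)$$
on some member of the family and some $h^*$. The implied constant depends only on $s$.

**Corollary 1 (The Exact Price).** Let $k=1$ and let $\mathcal M_n$ be the class of all models on $n$ variables. Then
$$\mathrm{Price}_T(\mathcal M_n)=\widetilde\Theta\Big(\min\big\{\sqrt T,\ \sqrt n,\ 1+(n^{s+2}/T)^{1/4}\big\}\Big).$$

*Proof.* The lower bound follows from Theorem 5 and $\mathrm{Price}_T\ge1$. For the upper bound, use $R_T^*(M)\ge\sqrt T/8$. Every policy has regret at most $T$, which gives the first term. UCB on $\mathcal A_1$ has regret $\widetilde O(\sqrt{nT})$, which gives the second. The third term can be the smallest only if $T\ge n$. In that case apply Theorem 3(b) with $\theta=(n^{2-s}/T)^{1/4}\le1$. ∎

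**Theorem 6 (Interventions Smaller than the Treewidth).** Let $k=1$ and $n=2(s+1)d$. There is a planar graph on $n$ vertices, of treewidth at most $s+1$, on which the class of models without confounders has price $\widetilde\Omega(\sqrt T)$ for all $T\le(d-1)/(6s)$.

With $s=1$, this shows that Theorem 1 fails already at treewidth two.

**Corollary 2 (Dichotomy).** Let $k=1$ and let $\mathcal G$ be a minor-closed class of graphs.

- If $\mathcal G$ has bounded treewidth, there is an $s$ such that the models on any $G\in\mathcal G$ have price $\widetilde O(1)$ at every horizon.
- Otherwise, for every $s$, there are arbitrarily large $G\in\mathcal G$ with price $\widetilde\Omega(\sqrt n)$ at some horizon.

*Proof.* The first claim follows from Theorems 2 and 4. A minor-closed class of unbounded treewidth contains every planar graph (Robertson and Seymour, 1986), so Theorem 6 gives the second. ∎

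## 7 Discussion

Knowing the causal model of the covariates is worth only a polylogarithmic factor after a polynomial number of rounds. With one reward parent and single-node interventions, that number is $n^3$ up to logarithms. A known skeleton of small treewidth removes the waiting period, provided interventions are large enough to cut it.

Several questions remain. For $k\ge2$ we have not determined the exact price over all models. The factor hidden in Theorem 2 is exponential in $k^2(w+1)$. Both algorithms enumerate $H$, which has polynomial size only for fixed $K$ and $k$. Our lower-bound models use deterministic mechanisms, and the price may be smaller under quantitative positivity conditions. Finally, we allow confounding among the covariates but not between them and the reward.

## A Proofs of the Theorems

We use two standard facts (Lattimore and Szepesvári, 2020, Chapters 7, 14 and 15). The first is that UCB on $A$ arms has expected regret $O(\sqrt{AT\log T})$. The second follows from the chain rule for relative entropy and Pinsker's inequality.

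**Change of measure.** Let two environments have the same covariate model, standard Gaussian noise, and mean rewards $\phi(a,x)$ and $\phi'(a,x)$. Let $\tau\le T$ be a stopping time. Suppose that, in the first environment,
$$\mathbb E\sum_{t\le\tau}(\phi-\phi')^2(a_t,X^{(t)})\le\tfrac14 .$$
Then the two laws of the history up to $\tau$ are within $1/4$ in total variation.

### A.1 Concentration and stages

Let $g\in H$ be obtained by rounding $h^*$ on a $k$-set containing its parents, so that $\|g-h^*\|_\infty\le1/T$. The regrets of an action sequence under $g$ and under $h^*$ differ by at most $2$. In the upper bounds we therefore measure regret under $g$. Put
$$D_a(h)=\mathbb E_a(h-g)^2,$$
so that $|\mu_h(a)-\mu_g(a)|\le\sqrt{D_a(h)}$.

**Lemma 1.** With probability at least $1-1/T$, all of the following hold at all times.

(a) $g\in V_t$, and every $h\in V_t$ satisfies $\sum_{\tau\le t}D_{a_\tau}(h)\le B$.

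(b) Every interval $I$ of rounds satisfies $\big|\sum_{t\in I}(Y_t-\mu_g(a_t))\big|\le\sqrt{B|I|}$.

(c) Let $\phi=(h-h')^2$ or $\phi=(\max h'-h)_+$, where $h,h'\in H$. Every $a$ with $N_a\ge1$ satisfies
$$\mathbb E_a\phi\le2\widehat{\mathbb E}_a\phi+\frac{2\|\phi\|_\infty\beta}{N_a},\qquad \widehat{\mathbb E}_a\phi\le2\mathbb E_a\phi+\frac{\|\phi\|_\infty\beta}{N_a}.$$

*Proof.* A nonnegative supermartingale started at $1$ ever exceeds $e^\beta$ with probability at most $e^{-\beta}$. A random variable $\zeta\in[0,1]$ satisfies $\mathbb Ee^{-\zeta}\le e^{-\mathbb E\zeta/2}$ and $\mathbb Ee^{\zeta}\le e^{2\mathbb E\zeta}$. Applying these facts to $\phi/\|\phi\|_\infty$ along the plays of $a$ gives (c).

For (a), put $d_\tau=(h-g)(X^{(\tau)})$. The supermartingales $\exp\sum(d_\tau\xi_\tau/2-d_\tau^2/8)$ and $\exp\sum(D_{a_\tau}(h)/2-d_\tau^2)$ give
$$2\sum d_\tau\xi_\tau\le\tfrac12\sum d_\tau^2+4\beta,\qquad \sum D_{a_\tau}(h)\le2\sum d_\tau^2+2\beta .$$
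Rounding contributes at most $2\le\beta$ to a difference of losses. Hence
$$\mathcal L_t(h)-\mathcal L_t(g)\ge\tfrac12\sum_{\tau\le t}d_\tau^2-5\beta .$$
So $g$ is never removed, and every $h\in V_t$ has $\sum_{\tau<t}d_\tau^2\le20\beta$. It follows that $\sum_{\tau\le t}D_{a_\tau}(h)\le42\beta+1\le B$.

For (b), the differences $Y_t-\mu_{h^*}(a_t)$ are conditionally sub-Gaussian with variance proxy $5/4$. This gives the bound $\sqrt{2.5\beta|I|}+1\le\sqrt{B|I|}$.

We used at most $4|\mathcal A||H|^2+2|H|+2T^2\le8|\mathcal A||H|^2$ events, each failing with probability at most $e^{-\beta}$. ∎

Failure of this event adds at most $1$ to the expected regret. We work on the event when analyzing both algorithms.

**Lemma 2.** There are $O(\log T)$ stages. If a stage of $N$ rounds satisfies
$$\sum_t(U-\mu_g(a_t))\le\tfrac3{16}N\gamma+Q,$$
then its regret is at most $2Q+\sqrt{BN}$.

*Proof.* Each new stage has $\gamma$ at most $15/16$ times the previous value, and $\gamma$ is a multiple of $1/T$. A stage with $\gamma=0$ never ends. This bounds the number of stages.

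Since $\max g\le u$, the regret of the stage is at most $\Sigma=\sum_t(u-\mu_g(a_t))$. By assumption, $\Sigma\le N\gamma/4+Q$. In the last round of the stage, some survivor $h$ has $\max h\le u-\gamma/2$. Lemma 1(a) and Cauchy–Schwarz, applied to this $h$, give $\Sigma\ge N\gamma/2-\sqrt{BN}$. Eliminating $N\gamma$ proves the claim. ∎

### A.2 From design rules to regret

Fix $M$, $g$, $U$, weights $\omega$ and a number $\Gamma\ge1$. A pattern $(S,x)$ is *exposed* if, for every $h=(S,f)$ with $f(x)\ge U$, some action $a$ satisfies
$$\Gamma\omega(a)\ge1\quad\text{and}\quad\Gamma\omega(a)D_a(h)\ge(U-\mu_g(a))_+^2. \tag{1}$$
A design rule is *$\Gamma$-good* for $M$ if, for all $g\in H$, $U\in[0,1]$ and nonempty $\mathcal C$, at least a quarter of $\mathcal C$ is exposed.

If $h\ge U$ on an event $E$, Jensen's inequality gives
$$D_a(h)\ge P_a(E)\,\big(U-\mathbb E_a[g\mid E]\big)_+^2. \tag{2}$$
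This yields a sufficient condition.

**Independence criterion.** A pattern $c$ is exposed if some action $a$ has $\Gamma\omega(a)P_a(E_c)\ge1$ and makes $E_c$ independent of $g(X)$.

Suppose $M$ is on $G$ and an action fixes a set $Z$. Then the variables in distinct components of $G-Z$ are functions of disjoint sets of exogenous variables, so they are independent.

**Lemma 3.** With a $\Gamma$-good rule, Algorithm 1 satisfies $\mathbb ER_T=O\big(\sqrt{\Gamma T\beta k\log(nK)\log T}\big)$.

*Proof.* By Lemma 1(b), a completed block of $N$ plays of $a$ satisfies
$$N(U-\mu_g(a))\ge2\sqrt{B\widehat\Gamma\omega(a)N}.$$
Suppose a phase with $\widehat\Gamma\ge\Gamma$ is completed, and let $h$ and $a$ satisfy (1). Then $a$ received a block, and $ND_a(h)\ge4B$. By Lemma 1(a), $h$ has been removed. So no exposed pattern is still alive, and $\widehat\Gamma$ is not doubled.

It follows that $\widehat\Gamma\le2\Gamma$ throughout, and that the values of $\widehat\Gamma$ in the doubling phases of a stage sum to at most $2\Gamma$. Every other completed phase shrinks $\mathcal C$ by at least a quarter, and there are at most $(nK)^k$ patterns. Hence the sum of $\widehat\Gamma\omega(a)$ over all blocks of a stage is $O(\Gamma k\log(nK))$.

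Now take any block of $N$ rounds, completed or not. The stopping rule had not fired after $N-1$ rounds. By Lemma 1(b),
$$N(U-\mu_g(a))\le3\sqrt{B\widehat\Gamma\omega(a)N}+\sqrt{BN}+1\le5\sqrt{B\widehat\Gamma\omega(a)N}.$$
By Cauchy–Schwarz, a stage of length $N'$ satisfies the hypothesis of Lemma 2 with $Q=O(\sqrt{B\Gamma k\log(nK)N'})$. Summing over the stages, again by Cauchy–Schwarz, completes the proof. ∎

### A.3 Proof for Theorem 1

We show that the rule is $\Gamma$-good for $\Gamma=128KL^2m$. Since $\beta=O(K\log(nKT))$, Lemma 3 then gives the theorem.

Orient the edges of the tree $G$ as in $M$, and orient any unused edges arbitrarily. A branch at $j$ is *outgoing* if the edge joining it to $j$ points away from $j$, and *incoming* otherwise. We use three facts.

- **(F1)** Let $F$ be an outgoing branch at $j$. The variables outside $F$ do not depend on the exogenous variables of $F$. Hence, if the action has no target in $F$, the conditional law of $X_F$ given all other variables is its law under $\mathrm{do}(X_j=y)$, where $y$ is the value of $X_j$.
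- **(F2)** If $F$ is an incoming branch, then $X_F$ depends only on the exogenous variables and interventions in $F$.
- **(F3)** The path between any two nodes contains a node $j$ whose cell contains both. Indeed, take the first node of the path that the recursion removes.

**Step 1: choosing the patterns.** Let $\{r\}$ be the support of $g$. For a node $v$, let $z(v)$ be the node reached by walking from $v$ toward $o$ for as long as the edges point in the direction of travel. Let $p(j)$ be the $p^*$-probability that the action has a target $v$ with $v\in C_j$ or $z(v)\in C_j$. Then $\sum_jp(j)\le2L$.

The average over $(i,x)\in\mathcal C$ of $\sum_{j:\,i\in C_j}p(j)/q(j)$ is at most $\sum_jp(j)$. By Markov's inequality, at least three quarters of $\mathcal C$ satisfy
$$\sum_{j:\,i\in C_j}\frac{p(j)}{q(j)}\le8L. \tag{3}$$
At most half of $\mathcal C$ lies in a branch at $o$ that contains $r$. So at least a quarter of $\mathcal C$ satisfies (3) and lies in no such branch. Fix one such pattern $(i,x)$. We show that it is exposed.

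Put $E=\{X_i=x\}$ and $\rho(j)=\max_yP_{\mathrm{do}(X_j=y)}(E)$. Fixing $X_o$ makes $X_i$ and $X_r$ independent. So if $\rho(o)\ge1/(2m)$, the independence criterion applies. Assume from now on that $\rho(o)<1/(2m)$. Then $i\ne o$, and $i$ lies in a branch $F$ at $o$ with $r\notin F$.

**Step 2: replacing the actions of $p^*$.** Call $j\in F$ *admissible* if $F$ is incoming, or if $X_i$ and $X_r$ are independent under every intervention on $X_j$. We claim that each action $a$ satisfies one of the following:

- $P_a(E)\le\rho(o)$;
- $a$ has a target $v$, and $P_a(E)\le\rho(j)$ for an admissible $j$ whose cell contains $i$ and at least one of $v,z(v)$.

If $a$ has no target in $F$, the first alternative holds by (F1) or (F2). It also holds if the target is neither $i$ nor an ancestor of $i$, since then $P_a(E)=P_{\mathrm{do}()}(E)$.

Otherwise there is a directed path in $F$, possibly of length zero, from the target $v$ to $i$. Every $j$ on this path has $P_a(E)\le\rho(j)$. This is immediate at the endpoints, and follows from (F1) at interior nodes. If $F$ is incoming, choose $j$ by applying (F3) to $v$ and $i$.

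If $F$ is outgoing, then $z=z(v)$ lies in $F$, and the edge from $z$ toward $o$ points into $z$. There are two cases.

- *The directed path visits $z$.* After $z$ it moves away from $o$. Choose $j$ by applying (F3) to $z$ and $i$. This $j$ lies on the path between $i$ and $r$, so it is admissible.
- *The directed path avoids $z$.* Then $v$ and $i$ lie in the same incoming branch at $z$, and this branch is contained in $F$. By (F2), $X_i$ depends only on exogenous variables of $F$. By (F1), $X_r$ depends on none of them. Choose $j$ by applying (F3) to $v$ and $i$. It is admissible.

This proves the claim. Averaging over $p^*$ gives
$$\frac1m\le\rho(o)+\sum_{j\text{ admissible},\ i\in C_j}p(j)\rho(j).$$
By (3), some admissible $j$ has $q(j)\rho(j)\ge1/(16Lm)$. So some intervention $a$ on $X_j$ satisfies $\Gamma\omega(a)P_a(E)\ge4$.

**Step 3: exposure.** If $X_i$ and $X_r$ are independent under $a$, the independence criterion applies. Otherwise $F$ is incoming and, by (F2), either $r=o$ or $r$ lies in an outgoing branch at $o$.

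Put $\delta_y=U-\mu_g(\mathrm{do}(X_o=y))$, and let $\delta_-$ and $\delta_+$ be the smallest and largest of these numbers. By (F1), or directly if $r=o$, both $U-\mathbb E_a[g\mid E]$ and $U-\mu_g(a)$ lie in $[\delta_-,\delta_+]$. Let $h$ have support $\{i\}$ and be at least $U$ on $E$.

If $\delta_+\le2\delta_-$, then $\delta_-\ge0$. By (2), $D_a(h)\ge P_a(E)(U-\mu_g(a))^2/4$, so $a$ satisfies (1).

If $\delta_+>2\delta_-$, then $\delta_+-\delta_-\ge\max\{\delta_+,0\}/2$. By (F2), $\mu_h(\mathrm{do}(X_o=y))$ does not depend on $y$. Hence some action $a'=\mathrm{do}(X_o=y)$ has
$$\sqrt{D_{a'}(h)}\ge\frac{\delta_+-\delta_-}2\ge\frac{(\delta_y)_+}4 .$$
Since $\Gamma\omega(a')\ge16$, this action satisfies (1). ∎

### A.4 Proof for Theorem 2

**The set $Z$.** Give each vertex a weight equal to the fraction of $\mathcal C$ whose support contains it. The total weight is $k$. In a rooted tree decomposition of width at most $w$, take a deepest node whose subtree contains undiscarded vertices of total weight greater than $1/(2k)$. Add its bag to $Z$, discard all vertices in its subtree, and repeat.

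This takes fewer than $2k^2$ steps. A component of $G-Z$ is either never discarded, or is discarded in one step from within a single child subtree of the chosen node. In both cases its weight is at most $1/(2k)$.

We now show that the rule is $\Gamma$-good for $\Gamma=4mK^{2b}(sL^2)^k$. Lemma 3 then gives the theorem.

**Replacing the actions of $p^*$.** An action *marks* the root of the balanced decomposition and every node whose cell contains a target. It marks at most $sL$ nodes. Let $p(\boldsymbol\nu)$ be the $p^*$-probability that all entries of $\boldsymbol\nu$ are marked. Then $\sum_{\boldsymbol\nu}p(\boldsymbol\nu)\le(sL)^k$.

Fix a pattern $c$ with support $i_1<\dots<i_k$, and an action $a$. Let $\nu_j$ be the deepest marked node whose cell contains $i_j$. If $i_j\notin Z_{\boldsymbol\nu}$, then $i_j$ lies in the cell of an unmarked child of $\nu_j$. All outside neighbors of that cell lie in $\mathrm{bag}(\nu_j)$. So the component of $G-Z_{\boldsymbol\nu}$ containing $i_j$ has no target of $a$.

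Run $a$ and $a_y=\mathrm{do}(X_{Z_{\boldsymbol\nu}}=y)$ with the same exogenous values. If the first run yields $X_{Z_{\boldsymbol\nu}}=y$, then the two runs agree on these components, by induction along the causal order. As in the natural bounds of Manski (1990), this gives
$$P_a\big(E_c,\ X_{Z_{\boldsymbol\nu}}=y\big)\le P_{a_y}(E_c).$$
Put $\rho_c(\boldsymbol\nu)=\max_yP_{a_y}(E_c)$. Summing over $y$ and averaging over $p^*$, we get
$$\frac1m\le K^b\sum_{\boldsymbol\nu\text{ containing }c}p(\boldsymbol\nu)\rho_c(\boldsymbol\nu).$$

The average over $c\in\mathcal C$ of $\sum_{\boldsymbol\nu\text{ containing }c}p(\boldsymbol\nu)/q(\boldsymbol\nu)$ is at most $(sL)^k$. So this sum is at most $4(sL)^k$ for at least three quarters of $\mathcal C$. For each such $c$, some tuple satisfies
$$q(\boldsymbol\nu)\rho_c(\boldsymbol\nu)\ge\frac1{4mK^b(sL)^k}.$$
Hence some action $a'$ that fixes $Z$ has $\Gamma\omega(a')P_{a'}(E_c)\ge1$.

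**Independence.** The support of $g$ meets at most $k$ components of $G-Z$. At least half of $\mathcal C$ avoids all of them. For those patterns, $E_c$ is independent of $g(X)$ under every action that fixes $Z$. So at least a quarter of $\mathcal C$ meets the independence criterion. ∎

### A.5 Proof for Theorem 3

We first show that sweeps determine the reward function in sup norm.

**Lemma 4.** If $h,h'\in\mathcal H$ satisfy $|\mu_h(a)-\mu_{h'}(a)|\le\epsilon$ for all $a\in\mathcal A_k$, then $\|h-h'\|_\infty\le2\cdot9^k\epsilon$.

*Proof.* Let $h$ and $h'$ depend on sets $S$ and $S'$ of size at most $k$. We prove the bound $(2\cdot3^d-1)\epsilon$ by induction on $d=|S\triangle S'|\le2k$. If $d=0$, use the actions $\mathrm{do}(X_S=x)$.

Otherwise let $v$ be the last element of $S\triangle S'$ in a causal order, say $v\in S$. Under $\mathrm{do}(X_S=x)$, the law of $X_{S'}$ does not depend on $x_v$. So changing $x_v$ changes $h$ by at most $2\epsilon$.

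Let $h''$ be $h$ with coordinate $v$ fixed to $0$. Then $\|h-h''\|_\infty\le2\epsilon$, and the means of $h''$ and $h'$ differ by at most $3\epsilon$. By induction,
$$\|h-h'\|_\infty\le2\epsilon+3(2\cdot3^{d-1}-1)\epsilon=(2\cdot3^d-1)\epsilon.\qquad∎$$

The next lemma uses the existence of a good policy for $M$ to find an action that is either nearly optimal or informative.

**Lemma 5.** Put $\eta=16R_T^*(M)+9\sqrt T$. Let $W\subseteq\mathcal H$ be finite and nonempty, with $\max h\ge U$ for all $h\in W$. Let $\bar h$ and $v$ be the pointwise mean and variance over $W$. For every $\lambda\in(0,1]$, some action satisfies
$$U-\mu_{\bar h}(a)\le\eta\Big(\lambda\,\mathbb E_av+\frac1{\lambda T}\Big).$$

*Proof.* It suffices to treat $\lambda=1$, since we can apply that case to $\lambda W\subseteq\mathcal H$ and $\lambda U$. Suppose, for a contradiction, that every action satisfies
$$\delta(a):=U-\mu_{\bar h}(a)>\eta(\mathbb E_av+1/T).$$

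Take any policy, and let $\tau$ be the first time at which $\sum_{t\le\tau}\delta(a_t)\ge\eta/8$. Then $\tau\le T$, because $\delta>\eta/T$. Put $I_h=\sum_{t\le\tau}\mathbb E_{a_t}(h-\bar h)^2$. Since $\delta\le1$, on every history we have
$$\frac1{|W|}\sum_{h\in W}I_h=\sum_{t\le\tau}\mathbb E_{a_t}v\le\frac{\eta/8+1}\eta\le\frac14 .$$

Run the policy with mean reward $\bar h$. This is well defined even if $\bar h\notin\mathcal H$. Some $h\in W$ has $\mathbb EI_h\le1/4$, and so $I_h\le1$ with probability at least $3/4$. By change of measure, $I_h\le1$ with probability at least $1/2$ when the mean reward is $h$. On that event, Cauchy–Schwarz gives
$$R_T\ge\sum_{t\le\tau}(U-\mu_h(a_t))\ge\eta/8-\sqrt T=2R_T^*(M)+\sqrt T/8 .$$
So every policy has expected regret at least $R_T^*(M)+\sqrt T/16$ for some $h\in\mathcal H$. This contradicts the definition of $R_T^*(M)$. ∎

**Steps 1 and 2 of the algorithm.** If UCB is started, the common support is that of $g$. So its $K^k$ arms include an optimal action, and UCB costs $\widetilde O(\sqrt T)$ in expectation.

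After $j\ge1$ sweeps, Lemmas 1(a) and 4 show that every survivor has $\|h-g\|_\infty\le2\cdot9^k\sqrt{B/j}$. Hence there are at most $j_0=\lceil16\cdot81^kB/\theta^2\rceil$ sweeps. They cost $\widetilde O(n^k/\theta^2)$.

When $k=1$ they cost less. If two functions of different single coordinates are within $\epsilon$ in sup norm, then each has range at most $2\epsilon$. Sweep $j+1$ is played only if some survivor has a support different from that of $g$. In that case $g$ has range at most $36\sqrt{B/j}$, which bounds the regret of every round. The sweeps therefore cost at most
$$|\mathcal A_1|\big(1+72\sqrt{Bj_0}\big)=\widetilde O(n/\theta).$$

**Step 3 of the algorithm.** On entering this step, any two survivors satisfy $\|h-h'\|_\infty\le\theta$ and $\max h'-\min h\le\sigma$. For $k=1$, the second inequality holds because two supports are present, so every survivor has range at most $2\theta$. Playing each action once thus costs at most $\sigma\min\{|\mathcal A|,T\}$.

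The function $\ell_t$ is an average of functions from Lemma 1(c) that are bounded by $\sigma$. The function $v_t$ is half an average of such functions that are bounded by $\theta^2$. Hence
$$\underline\ell_t(a)\le\mathbb E_a\ell_t\le4\underline\ell_t(a)+\frac{4\sigma\beta}{N_a},\qquad \mathbb E_av_t\le\overline v_t(a)\le4\mathbb E_av_t+\frac{4\theta^2\beta}{N_a}. \tag{4}$$
We have $\mathbb E_a\ell_t-\gamma/16=U-\mu_{\bar h_t}(a)$. By Lemma 5 and (4), the ratio minimized by $a_t$ is at most $\eta$.

Put $e_t=|W_t|^{-1}\sum_{h\in W_t}D_{a_t}(h)$. Then $\mathbb E_{a_t}v_t\le e_t$ and $|\mu_{\bar h_t}(a_t)-\mu_g(a_t)|\le\sqrt{e_t}$. Using (4) again gives $U-\mu_g(a_t)\le\frac3{16}\gamma+Q_t$, where
$$Q_t=\sqrt{e_t}+16\eta\lambda e_t+\frac{4\eta}{\lambda T}+\frac{(16\eta\lambda\theta^2+4\sigma)\beta}{N_{a_t}} .$$

Within a stage, the sets $W_t$ decrease. Order the hypotheses from the last to leave $W_t$ to the first. Whenever the $j$th is present, $|W_t|\ge j$. By Lemma 1(a), the sum of $e_t$ over the stage is at most $B\sum_{j\le|H|}1/j\le B\beta$. Over all stages, $\sum_t1/N_{a_t}\le\beta\min\{|\mathcal A|,T\}$.

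By Lemma 2, step 3 therefore costs
$$\widetilde O\Big(\sqrt T+\eta\lambda(1+\theta^2|\mathcal A|)+\frac\eta\lambda+\sigma\min\{|\mathcal A|,T\}\Big).$$
Theorem 4 gives $\eta\le88R_T^*(M)$. By the choice of $\lambda$, the cost is
$$\widetilde O\Big(R_T^*(M)\sqrt{1+\theta^2|\mathcal A|}+\sigma\min\{|\mathcal A|,T\}\Big).$$
Since $|\mathcal A|=O(n^s)$, adding the cost of steps 1 and 2 proves (a). For (b), note also that
$$\sigma\min\{|\mathcal A|,T\}\le3\theta\sqrt{|\mathcal A|T}\le24\,\theta\sqrt{|\mathcal A|}\,R_T^*(M).\qquad∎$$

### A.6 Proof for Theorem 4

Run any policy on $M$ with mean reward $0$. Let $N_c$ be the number of rounds in which $E_c$ occurs. Apply Definition 3 to the average action distribution of the policy. It gives a pattern $c$ with $\mathbb EN_c\le T/m\le T/2$.

Let $h^*=\Delta\mathbf 1_{E_c}$, where $\Delta=\frac12\min\{1,\sqrt{m/T}\}$. Then $\Delta^2\mathbb EN_c\le1/4$. By change of measure, the expectation of $N_c$ under $h^*$ is at most $3T/4$. So the expected regret under $h^*$ is at least $\Delta T/4$. ∎

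### A.7 Proof for Theorem 5

Put
$$d=\lfloor(n-3)/2\rfloor\ge8s,\qquad \Lambda=\binom ds,\qquad p=\tfrac12\min\{1,\sqrt{\Lambda/T}\}.$$
Among $X_4,\dots,X_n$, call $d$ variables *selectors* and the rest *outputs*. There are at least $d$ outputs.

**The models.** For each set $J$ of $s$ selectors, define $M_J$ as follows. All random choices are independent.

- $X_1=0$, and $X_2$ and $X_3$ are Bernoulli$(p)$.
- If $X_1\ne0$, each selector is uniform on $[K]$ and each output is uniform on $[K]\setminus\{1\}$.
- If $X_1=0$, each selector is $0$. In this case each output is
  - $1$, if at least $s$ selectors equal $1$ and $X_2=0$;
  - a fair bit, if all selectors in $J$ equal $1$ and $X_2=X_3=1$;
  - $0$, otherwise.

Let $M_0$ be the same model without the fair-bit clause. A *selector action* sets $s$ selectors to $1$, and $a_J$ is the one that targets $J$. Under any other action, an output equals $1$ only if the action sets it to $1$.

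**A learner that knows $J$.** We give a design rule that is $4K^2$-good for $M_J$. Lemma 3 then yields $R_T^*(M_J)=\widetilde O(\sqrt T)$.

If $|\mathcal C|\le8K$, put weight $1/(8K)$ on $\mathrm{do}(X_i=x)$ for each $(i,x)\in\mathcal C$. Every pattern then meets the independence criterion.

Otherwise, put weight $1/2$ on each of $\mathrm{do}(X_1=1)$ and $a_J$. Let $\{r\}$ be the support of $g$. At least half of the patterns $(i,x)\in\mathcal C$ have $i\notin\{1,2,3,r\}$. For each of these, one of the two actions satisfies
$$P_a(X_i=x,\ X_r=z)\ge\frac{P_a(X_r=z)^2}{2K}\quad\text{for all }z. \tag{5}$$
Indeed, if $i$ is a selector or $x\ne1$, use $\mathrm{do}(X_1=1)$. Under it, all variables are independent and $P_a(X_i=x)\ge1/K$. If $i$ is an output and $x=1$, use $a_J$, under which $X_2=0$ implies $X_i=1$. There are three cases.

- If $r=2$ and $z=1$, the joint probability is $p^2/2$ and the marginal is $p$.
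- If $r$ is an output and $z=0$, the joint probability is $p^2/4$ and the marginal is at most $p$.
- In all other cases, the joint probability is at least $1-p\ge1/2$ times the marginal.

Write $g(z)$ for the value of $g$ when $X_r=z$. If $h\ge U$ on $\{X_i=x\}$, then (5) and Cauchy–Schwarz give
$$D_a(h)\ge\frac1{2K}\sum_zP_a(X_r=z)^2\,(U-g(z))_+^2\ge\frac{(U-\mu_g(a))_+^2}{2K^2}.$$
This is (1) with $\Gamma=4K^2$.

**A learner that does not know $J$.** Put $N=\lceil pT\rceil$. Since $pT\ge1/2$, we have $N\le2pT\le T$. Put $\Delta=\min\{1,\sqrt{d/(4sN)}\}$. For each output $r$, let $h_r=\Delta\mathbf 1\{X_r=1\}$.

Fix a policy. Let $\tau$ be the round of its $N$th non-selector action, or $T$ if there is none. Let $N_r$ count the rounds up to $\tau$ in which the action sets $X_r=1$. Then $\sum_rN_r\le sN$.

Consider a reference environment with model $M_0$. Its mean reward is $\Delta\mathbf 1\{X_2=0\}$ under selector actions and $0$ under all others. In this environment, some output $r$ has $\mathbb EN_r\le sN/d$. So the event $\mathcal E=\{N_r\le N/2\}$ has probability at least $3/4$.

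The environment $(M_0,h_r)$ differs from the reference only when the action sets $X_r=1$. Also $\Delta^2\mathbb EN_r\le1/4$. By change of measure, $\mathcal E$ has probability at least $1/2$ in $(M_0,h_r)$.

In $(M_0,h_r)$, some action $a_J$ is played at most $T/\Lambda$ times in expectation. Couple this environment with $(M_J,h_r)$. The two histories agree until $a_J$ is played in a round with $X_2=X_3=1$. This happens with probability at most $p^2T/\Lambda\le1/4$. So $\mathcal E$ has probability at least $1/4$ in $(M_J,h_r)$.

In $(M_J,h_r)$, a selector action costs at least $\Delta p/2$. Any other action costs $\Delta$, unless it sets $X_r=1$. Suppose $\mathcal E$ holds. If there are at least $N$ non-selector actions, the regret is at least $\Delta N/2$. If there are fewer, then $\tau=T$, and at least $T/2$ rounds each cost at least $\Delta p/2$. Either way, $R_T\ge\Delta pT/4$. Therefore
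$$\mathbb ER_T\ge\frac{\Delta pT}{16}\ge\frac1{16}\min\Big\{pT,\ \sqrt{\frac{d\,pT}{8s}}\Big\}.$$
Finally, $pT=\Theta(\min\{T,\sqrt{n^sT}\})$ and $d=\Theta(n)$. This gives the stated bound. ∎

### A.8 Proof for Theorem 6

Index the variables as $X_{i,j}$, with rows $1\le i\le s+1$ and columns $1\le j\le2d$. Let $G$ be the grid together with the diagonals joining $(i-1,j-1)$ to $(i,j)$. It is planar.

List the columns from left to right, each from row $s+1$ to row $1$. Adjacent vertices are at most $s+1$ positions apart in this list. So the treewidth is at most $s+1$.

**The models.** Define a deterministic model $M_0$ by $X_{i,1}=0$ and
$$X_{i,j}=\begin{cases}X_{i,j-1},&2\le j\le d,\\ \min\{X_{i,j-1},X_{i-1,j}\},&j>d,\ j\text{ even},\\ \min\{X_{i,j-1},X_{i+1,j}\},&j>d,\ j\text{ odd},\end{cases}$$
where terms outside the grid are dropped.

For $2\le c\le d$, the model $M_c$ differs from $M_0$ only in column $c$. For $i\ge2$, if $X_{i-1,c}\ne X_{i-1,c-1}$, then $X_{i,c}$ copies $X_{i-1,c}$ instead of its left neighbor.

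**A learner that knows $c$.** In $M_c$, the action $\mathrm{do}(X_{i,1}=x)$ sets the first $d$ variables of row $i$ to $x$. The action $\mathrm{do}(X_{1,c}=x)$ sets every variable in columns $c,\dots,2d$ to $x$. So one of these $(s+2)K$ actions is optimal for every $h^*$. Running UCB on them gives $R_T^*(M_c)=\widetilde O(\sqrt T)$.

**A learner that does not know $c$.** For $d+2\le r\le2d$, let $h_r=\mathbf 1\{X_{1,r}\ne0\}$. Consider an action with no target in columns $c$, $r-1$ and $r$.

By induction on the row, the modified rule in column $c$ never fires. So the covariates are the same as in $M_0$. Some row contains no target, and that row is identically $0$. In column $r-1$, this zero spreads to one end of the column. In column $r$, it spreads from that end through the whole column. Hence the action has mean reward $0$, while the optimal value is $1$.

Run any policy on $M_0$ with mean reward $0$. It targets at most $sT$ columns. For uniformly random $c$ and $r$, it targets one of the columns $c,r-1,r$ with probability at most $3sT/(d-1)\le1/2$. Fix $c$ and $r$ for which this probability is at most $1/2$.

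The run can be coupled with a run on $(M_c,h_r)$ so that the two agree until one of these columns is targeted. So on $(M_c,h_r)$ the regret equals $T$ with probability at least $1/2$. Dividing by $R_T^*(M_c)=\widetilde O(\sqrt T)$ completes the proof. ∎
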